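# ONE FIXED SAMPLING SET OF NEARLY LINEAR SIZE FOR BLIND DECONVOLUTION WITH ARBITRARY DELAYS AND PERTURBED AMPLITUDES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two receivers observe one unknown source through continuous-time filters with $L$ echoes each. The known sampling theorem for this problem uses $2L^2$ Fourier measurements per channel and gives no guarantee of efficient recovery. We prove that one set of $L\log^{O(1)}P$ frequencies, fixed before any signal is seen, suffices for recovery in polynomial time. The delays are off the grid and arbitrary, except that they lie in one sixteenth of the observation period and have relative separation $\Delta$ within each filter. The amplitudes are arbitrary bounded numbers subject to independent random perturbations of size $\sigma$. The source need only be nonzero at the sampled frequencies. Here $P$ is any sufficiently large number with $P\ge L/(\sigma\Delta)$, and the failure probability is at most $1/P$. Exact measurements yield the filters, up to scale and shift, to any accuracy. For $1\le r\le\log P$, a fixed set of $L^{1+1/r}\log^{O(1)}P$ frequencies tolerates relative noise $P^{-O(r)}$.

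***Index Terms*—** Sub-Nyquist sampling, multichannel blind deconvolution, nonadaptive measurements, finite rate of innovation, smoothed analysis

## 1. INTRODUCTION

A radar, sonar, or ultrasound receiver records delayed and attenuated copies of a pulse. When the pulse is known, $L$ echoes can be computed from $2L$ Fourier coefficients [1], and an analog kernel can deliver these coefficients from as many time samples [2]. When the pulse is unknown, the outputs of several receivers must be compared. This is the continuous-time sparse multichannel blind deconvolution (CT-S-MBD) problem.

Mulleti, Lee, and Eldar [3, 4] gave a sufficient condition of $2L^2$ Fourier measurements from each of two coprime channels, and a necessary condition of $2L$. The square comes from the cross-relation of Xu et al. [5]. A candidate pair $(u_1,u_2)$ is compared with the filters $(h_1,h_2)$ through $h_1*u_2-h_2*u_1$, which can have $2L^2$ spikes although it has only $O(L)$ parameters. Their work leaves open whether a receiver can run near the rate of innovation and still be decoded efficiently.

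The algorithms proposed for this model use alternating minimization [4, 6], learning [7], or atomic norms [8], and have no proven sample complexity. Existing guarantees need additional structure: known random subspaces or dictionaries [9–11], a support shared by the filters [12], or many fully sampled channels on a grid [13, 14].

In this paper, we show that $L\log^{O(1)}P$ measurements from each of two channels allow recovery in $L^3\log^{O(1)}P$ operations per digit of accuracy, with probability at least $1-1/P$. The frequencies are *nonadaptive* and *universal*. They depend on neither the observations nor the delays, so a single analog kernel serves every scene. The delays may be clustered or have any arithmetic structure, provided that they lie in one sixteenth of the period and are $\Delta$-separated within each filter. As in smoothed analysis [15], the amplitudes carry independent perturbations of size $\sigma$. The parameters $\sigma$ and $\Delta$ enter only through the condition $P\ge L/(\sigma\Delta)$, and hence only logarithmically. To our knowledge, no published polynomial-time guarantee covers fixed measurements in this setting, even at the quadratic rate.

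The main step is to prove that a cross-relation which holds at our few frequencies holds on the whole band. We cut one filter into distant time slices and treat them as independent channels. A determinant potential shows that some slice adds almost no information to the preceding ones. Because its amplitudes are perturbed, each of its echoes must then satisfy the relation separately. Three well-chosen echoes force the relation everywhere.

Several ingredients have precedents. Lemma 3 is a band-limited form of Titchmarsh's convolution theorem [16], proved with the $\bar\partial$ device used by Hörmander [17]. Coarse-to-fine localization is common in sparse Fourier transforms, for example [18]. Log-determinant potentials are standard in sequential estimation [19].

Section 2 formulates the problem. Section 3 constructs the sampling set and proves the recovery theorem, Theorem 2. Section 4 concludes.

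*Notations:* We write $\mathrm e(t)=e^{\mathrm j2\pi t}$. Fourier transforms are denoted by capitals or hats. An unmarked norm is an $L^2$ or Euclidean norm, and $\preceq$ is the semidefinite order. Sums of sets are Minkowski sums.

## 2. PROBLEM FORMULATION

The two outputs are
$$y_n=f*h_n,\qquad h_n(t)=\sum_{\ell=1}^L a_{n,\ell}\,\boldsymbol\delta(t-\tau_{n,\ell}),\qquad n=1,2,\tag{1}$$
where $\boldsymbol\delta$ is the Dirac impulse and $0\le\tau_{n,1}<\dots<\tau_{n,L}\le\tau_{\max}$. For a set of integers $\mathcal K$, the receivers return approximations $\tilde Y_n(k\omega_0)$ of
$$Y_n(k\omega_0)=F(k\omega_0)H_n(k\omega_0),\qquad k\in\mathcal K.\tag{2}$$
For outputs of duration at most $T_0=2\pi/\omega_0$, the scheme of [2, 3] acquires these at the rate $|\mathcal K|\omega_0$. Its kernel is built from $\mathcal K$, so this set must be chosen in advance.

A common gain and a common delay can be exchanged between the source and the filters. We remove this ambiguity as follows.

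**Definition 1** (Filter Recovery)**.** *The filters are recovered with error $\epsilon$ if the vector*
$$x_*=\left(\frac{a_{n,\ell}}{a_{1,1}},\ \frac{\tau_{n,\ell}-\tau_{1,1}}{T_0}\right)_{(n,\ell)\ne(1,1)}\in\mathbb C^{4L-2}$$
*is computed to within distance $\epsilon$.*

Arithmetic operations, comparisons, and evaluations of elementary functions have unit cost. We address three questions.

**Q1** Can one set $\mathcal K$ of nearly linear size serve all delay patterns?

**Q2** Can the filters be computed from it in polynomial time?

**Q3** How do noise and closely spaced echoes affect the answer?

## 3. RECOVERY RESULTS

### 3.1. Assumptions and the Sampling Set

Let $\sigma,\Delta\in(0,1]$. We make the following assumptions.

**A1** Delays: $\tau_{\max}\le T_0/16$, and two delays of the same filter differ by at least $\Delta T_0$.

**A2** Amplitudes: the $a_{n,\ell}$ are independent and have modulus at most one. Either all are real with densities at most $1/\sigma$, or all are complex with planar densities at most $1/\sigma^2$.

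**A3** Source and noise: at each sampled frequency, $F\neq0$ and $|\tilde Y_n-Y_n|\le\nu|F|$.

For example, **A2** holds if arbitrary numbers in $[-1/2,1/2]$ receive independent uniform perturbations from $[-\sigma/2,\sigma/2]$. In both cases of **A2**,
$$\Pr(|a_{n,\ell}-z|\le t)\le 2t/\sigma\qquad(z\in\mathbb C,\ t>0).\tag{3}$$

We take $T_0=1$ and shift both filters so that $\tau_{1,1}=0$. From now on $\hat v(z)=\int v(t)\mathrm e(-zt)\,dt$, so the samples lie at integers. Let $\Theta_n\subset[-1/16,1/16]$ be the set of delays of $h_n$, with minimum $\alpha_n$ and maximum $\beta_n$.

Fix $P\ge L/(\sigma\Delta)$ and an integer $1\le r\le\log P$. Put
$$\lambda=\lceil\log P\rceil,\quad p=C_0r\lambda,\quad\eta=e^{-p},\quad J_0=p^4\lceil L^{1/(2r)}\rceil,\quad J=(2r+1)J_0.$$
Here $C_0$ is a large integer constant, and $P$ is large in terms of $C_0$. The constants $C$, $c>0$, and those in $O(\cdot)$ are absolute and independent of $C_0$.

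We write $X\lesssim Y$ for $X\le P^CY$. A quantity is **negligible** if its size is at most $P^{Cr}\eta^c$. Only finitely many constants occur below. We can therefore choose $C_0$ so that every negligible quantity is much smaller than each power $P^{-C}$ that appears.

A **scale** is a power of two in $[P^{-2},1/4]$. For a power of two $w\in[P^{-2}/32,1/4]$, let $\phi_w$ be the $p$-fold convolution of the uniform probability density on $[-w/(2p),w/(2p)]$. It is even, is supported in $[-w/2,w/2]$, and satisfies
$$|\hat\phi_w(x+\mathrm jy)|\le e^{\pi w|y|}\min\{1,\ p/(\pi w|x|)\}^p.\tag{4}$$
Hence the integral of $|\hat\phi_w|$ over $|x|\ge p/w$ is $\lesssim\eta$, as is the sum over the integers there. Convolution with $\phi_{k,w}(t)=\mathrm e(kt)\phi_w(t)$ thus selects a window of frequencies around $k$.

We use the restricted isometry property of random Fourier rows [20], [21, Theorem 12.31]. Suppose that $m\ge Cs\log^4M$ rows of the unnormalized $M\times M$ DFT matrix are drawn independently and uniformly. With probability at least $1-M^{-\log^3M}$, the resulting matrix $A$ satisfies $\|Ax\|^2\ge m\|x\|^2/2$ for all $s$-sparse $x$.

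For $M=2B+1$, we may therefore fix $S(B,s)\subset\{-B,\dots,B\}$, containing $0$ and of size $O(s\log^4M)$, such that
$$\|x\|\le2\max_{k\in S(B,s)}\Big|\sum_{l=0}^{M-1}x_l\,\mathrm e(-kl/M)\Big|\quad\text{for all $s$-sparse }x.\tag{5}$$
Our sampling set is
$$\mathcal K=\bigcup\big(S(p^2/\delta,s)+S(p/w,s')\big),\tag{6}$$
where $\delta,w$ range over the scales, and $s,s'\ge1$ range over the powers of two with $ss'\le4p^6J^2L$. Each term places a pattern of offsets around each of several centers. Thus $\mathcal K$ contains both many lightly sampled windows and a few heavily sampled ones. It depends only on $(L,P,r)$, lies in $[-P^3,P^3]$, and satisfies
$$|\mathcal K|\le L^{1+1/r}\log^CP.$$

**Lemma 1** (Interpolation)**.** *Let $w$ be a scale and $B\le P^3$ an integer. Let $v\in L^2[-1,1]$ be supported on $m$ intervals of length $w$, and let $s\ge7mwB$. For an integer $|k_0|\le B-p/w$, put*
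$$\theta=\eta\|v\|+\max\{|\hat v(k)|:\ k\in S(B,s),\ |k-k_0|\le p/w\}.$$
*Then $|\hat v(k_0)|\lesssim\theta$. If the support of $v$ has diameter less than $1-w$, then also $\|v*\phi_{k_0,w}\|_\infty\lesssim\theta$.*

*Proof.* Let $v_1=v*\phi_{k_0,w}$ and $M=2B+1$. Sample the $1$-periodization of $v_1$ at the points $l/M$. The resulting vector $x$ has at most $m(2wM+1)\le s$ nonzero entries.

By Poisson summation and (4), the DFT of $x$ at any $|k|\le B$ equals $M\hat v_1(k)$ up to an error $\lesssim\eta\|v\|$. On $S(B,s)$ we have $|\hat v_1|\lesssim\theta$, so (5) gives $\|x\|\lesssim\theta$. Consequently $\sum_{k\in\mathbb Z}|\hat v_1(k)|\lesssim\theta$. The first claim follows from $\hat v_1(k_0)=\hat v(k_0)$, and the second from the Fourier series of $v_1$. □

### 3.2. Division in a Frequency Window

Perturbed filters are coprime in a quantitative sense. Define $H_n^+(z)=\mathrm e(\beta_nz)H_n(z)$ on the upper half-plane and $H_n^-(z)=\mathrm e(\alpha_nz)H_n(z)$ on the lower one. These functions and their first derivatives are bounded there by $L$.

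**Lemma 2** (Quantitative Coprimeness)**.** *Under **A1** and **A2**, there is $\gamma=P^{-C}$ for which the following hold with probability at least $1-P^{-2}$.*

1. *All amplitudes have modulus at least $\gamma$.*
2. *$|H_1^\pm(x\pm\mathrm jy)|+|H_2^\pm(x\pm\mathrm jy)|\ge\gamma$ for $|x|\le P^4$ and $0\le y\le P^4$.*
3. *$|H_1^\pm(x\pm\mathrm jq/w)|\ge\gamma$ for $|x|\le P^4$, all integers $1\le q\le p$, and all powers of two $w\in[P^{-2}/32,1/4]$.*
4. *For every scale $\delta$, with $\rho=\delta/32$, we have $|(1_{[-\rho,\rho]}*\phi_\rho*h_n)(t)|\ge\gamma$ at each $t\in\rho\mathbb Z$ within $\rho/2$ of $\Theta_n$.*

*Proof.* Each quantity in items 1 and 4 contains some amplitude with coefficient one, so (3) and a union bound suffice. In particular, the event $\mathcal A$ that all amplitudes of $h_1$ have modulus at least $P^{-5}$ fails with probability at most $2P^{-4}$.

By symmetry we treat the upper half-plane. We claim that, for $y\ge0$ and $t\le P^{-6}$,
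$$\int_{|x|\le2P^4}\Pr\big(\mathcal A,\ |H_1^+(x+\mathrm jy)|\le t\big)\,dx\lesssim t^{3/2}.\tag{7}$$
For complex amplitudes the integrand is at most $\pi t^2/\sigma^2$, since $a_{1,L}$ has coefficient one.

For real amplitudes, the integrand vanishes if $L=1$. Otherwise let $\kappa\ge1/P$ be the gap between the last two delays. If $e^{-2\pi\kappa y}\le P^{-7}$, the last amplitude dominates on $\mathcal A$ and the integrand again vanishes. If not, the map from the last two amplitudes to $H_1^+\in\mathbb R^2$ has Jacobian at least $P^{-7}|\sin2\pi\kappa x|$. The integrand is then
$$\lesssim\min\{t,\ t^2/|\sin2\pi\kappa x|\}\le t^{3/2}|\sin2\pi\kappa x|^{-1/2},$$
which proves (7).

If item 3 fails, then $|H_1^+|\le2\gamma$ on a segment of length $\gamma/L$ of one of $O(p\lambda)$ lines. On $\mathcal A$, the expected total length of this sublevel set is $\lesssim\gamma^{3/2}$. If item 2 fails, both $|H_n^+|$ are at most $2\gamma$ on a half-disc of radius $\gamma/L$. By (3), (7), and independence, the corresponding expected area is $\lesssim\gamma^{5/2}$. In each case Markov's inequality bounds the probability of failure on $\mathcal A$ by $P^C\gamma^{1/2}$. A sufficiently small power $\gamma$ of $P$ completes the proof. □

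Call $u=(u_1,u_2)$ **$\delta$-admissible** if $\|u\|\le1$ and $u_n$ is supported in $\Theta_n+[-\delta,\delta]$. Its cross-relation residual is
$$d_u=h_1*u_2-h_2*u_1,\qquad D_u=H_1U_2-H_2U_1.$$
The next lemma says that in a window where $d_u$ is small, $u$ is the true pair convolved with one short function.

**Lemma 3** (Local Division)**.** *Assume the conclusions of Lemma 2. Let $\delta$ be a scale, $w\in[\delta/32,1/4]$ a power of two, and $|k|\le P^3$. Let $u$ be $\delta$-admissible, with $u_1$ supported in $[\alpha_1+t_-,\beta_1+t_+]$ for some $|t_\pm|\le\delta$. If $\|d_u*\phi_{k,w}\|_\infty$ is negligible, then there is $g$ with $\|g\|_\infty\lesssim1$ such that*
$$\|u_n*\phi_{k,w}-g*h_n\|_\infty\ \text{ is negligible},\qquad n=1,2.$$
*The function $g$ vanishes outside the possibly empty interval $[t_--w,t_++w]$. On that interval it is $\mathrm e(kt)$ times a polynomial of degree at most $Cp$.*

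*Proof.* Put $\theta=\eta+\|d_u*\phi_{k,w}\|_\infty$ and let $1\le q\le p$ be an integer. On the rectangle $|x-k|\le p/w$, $0\le y\le q/w$, define
$$V_n(z)=\mathrm e(\beta_nz)U_n(z)\hat\phi_w(z-k),\qquad D=H_1^+V_2-H_2^+V_1,$$
$$N=|H_1^+|^2+|H_2^+|^2,\qquad G=\big(\overline{H_1^+}V_1+\overline{H_2^+}V_2\big)/N.$$
By Lemma 2, $1/N\lesssim1$. The support conditions give $|D|\le e^{Cq}\theta$ on the rectangle, and (4) gives $|G|\lesssim e^{Cq}\eta$ on its vertical sides. Direct computation yields
$$GH_1^+-V_1=\overline{H_2^+}D/N,\qquad GH_2^+-V_2=-\overline{H_1^+}D/N,\tag{8}$$
$$\bar\partial G=D\,\overline{\big(H_1^+(H_2^+)'-H_2^+(H_1^+)'\big)}/N^2.\tag{9}$$
Set $g_0(t)=\int_{|x-k|\le p/w}G(x)\mathrm e(xt)\,dx$. Then $\|g_0\|_\infty\lesssim1$. On the real line, (8) and (4) give $\|u_n*\phi_{k,w}-g_0*h_n\|_\infty\lesssim\theta$.

Let $t\ge t_++w$, and apply Green's theorem to $G(z)\mathrm e(zt)$ on the rectangle, where $|\mathrm e(zt)|\le e^{Cq}$. By (9), the area term and the vertical sides contribute $\lesssim e^{Cq}\theta$. On the top side, (8) and item 3 of Lemma 2 let us replace $G$ by $V_1/H_1^+$ at the same cost. There the support of $u_1$ gives
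$$|V_1(z)\mathrm e(zt)|\le e^{2\pi(q/w)(t_++w/2-t)}\le e^{-\pi q}.$$
Thus $|g_0(t)|\lesssim e^{Cq}\theta+e^{-q}$.

The same construction with $\alpha_n$ and $H_n^-$ in the lower half-plane produces the same $G$ on the real line. It gives the same bound for $t\le t_--w$. The bound is negligible for $q=\lceil cp\rceil$ with $c$ small enough.

Finally, $|(x-k)t|\le33p$ in the integral defining $g_0(t)$ whenever $t\in[t_--w,t_++w]$. On this interval, replace $\mathrm e((x-k)t)$ by its Taylor polynomial of degree $Cp$, which changes $g_0$ by $\lesssim\eta$. Outside it, replace $g_0$ by zero. The result is $g$. □

### 3.3. The Cross-Relation from Few Measurements

Applying Lemma 1 directly to $d_u$ would require about $L^2$ samples. To do better, we measure how much information a linear constraint adds. For an operator $A$ from a finite-dimensional Hilbert space into a Hilbert space, and a positive definite $Q$, let
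$$\mathcal I_Q(A)=\log\det(Q+A^*A)-\log\det Q.$$
This quantity increases with $A^*A$, decreases with $Q$, and satisfies $\mathcal I_{t^2Q}(A)=\mathcal I_Q(A/t)$. By telescoping, $A^*A\preceq\sum_iA_i^*A_i$ implies $\mathcal I_Q(A)\le\sum_i\mathcal I_Q(A_i)$.

**Lemma 4** (One Perturbed Coefficient)**.** *Let $A,A'$ be fixed operators on a space of dimension $m$, let $Q$ be fixed, and let $\xi$ satisfy (3). With probability at least $1-2m^2t/\sigma$,*
$$\mathcal I_Q(tA/\sqrt m)\le\mathcal I_Q(A'+\xi A).$$

*Proof.* Multiplying by $Q^{-1/2}$ reduces the claim to $Q=I$. Choose orthonormal bases in which $A$ is diagonal, with singular values $s_1\ge s_2\ge\cdots$. For $k\le\operatorname{rank}A$, the leading $k\times k$ minor $M_k(\xi)$ of $A'+\xi A$ is a polynomial of degree $k$ with leading coefficient $s_1\cdots s_k$. With the stated probability, $\xi$ is at distance at least $t$ from all roots of these polynomials. Then, with $M_0=1$,
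$$\det\Big(I+\frac{t^2}{m}A^*A\Big)\le\sum_{k\ge0}t^{2k}(s_1\cdots s_k)^2\le\sum_{k\ge0}|M_k(\xi)|^2.$$
By the Cauchy–Binet formula, $\det(I+X^*X)$ is the sum of the squared moduli of all square minors of $X$. Taking $X=A'+\xi A$ finishes the proof. □

**Theorem 1** (Subsampling the Cross-Relation)**.** *Assume **A1** and **A2**, and fix a scale $\delta$. With probability at least $1-2P^{-2}$, the conclusions of Lemma 2 hold together with the following. If $u$ is $\delta$-admissible and $\max_{k\in\mathcal K}|D_u(k)|\lesssim\eta$, then $D_u(k)$ is negligible for every integer $|k|\le p^2/(2\delta)$.*

*Proof.* Suppose first that neither filter has $J$ delays pairwise at least $400\delta$ apart. Then $d_u$ is supported on $O(J^2)$ intervals of length $\delta$. Lemma 1 gives the claim, with $B=p^2/\delta$ and $s$ the least power of two above $p^3J^2$.

Otherwise let $w_0\ge4\delta$ be the largest scale for which some filter has $J$ delays $t_1,\dots,t_J$ pairwise at least $100w_0$ apart. Call this filter $h$, its delay set $\Theta$, and its amplitudes $a_\tau$. Put $E=\Theta+[-\delta,\delta]$. We have $w_0\le1/1600$, and by maximality each $\Theta_n$ is covered by $J$ intervals of length $400w_0$.

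**Step 1: a quotient in each window.** Consider the scales $w$ with $\max\{2\delta,w_0/(6L)\}\le w\le w_0$. Let $s_w$ and $s_w'$ be the least powers of two with
$$s_w\ge p^4Lw/w_0,\qquad s_w'\ge p^2J^2w_0/w.$$
Put $S_w=S(p^2/\delta,s_w)$. A *window* is a pair $(k,w)$ with $k\in S_w$. By (6), $k+S(p/w,s_w')\subset\mathcal K$ for every window.

The function $d_u$ is supported on $O(J^2w_0/w)$ intervals of length $w$. Lemma 1, applied to $\mathrm e(-kt)d_u(t)$ with $B=p/w$ and $k_0=0$, shows that $\|d_u*\phi_{k,w}\|_\infty$ is negligible. Lemma 3 with $t_\pm=\pm\delta$ now gives a quotient $g^u_{k,w}$ for each window. Our task is to show that these quotients come from a single function.

Let $\mathcal H$ be the direct sum of one copy of $L^2(\mathbb R)$ per window, and put $Wv=(v*\phi_{k,w})_{k,w}\in\mathcal H$. Let $\mathcal G\subset\mathcal H$ consist of the tuples whose $(k,w)$ entry is $\mathrm e(kt)$ times a polynomial of degree at most $Cp$ on $[-\delta-w,\delta+w]$, and zero elsewhere. This space does not depend on the amplitudes, and $\dim\mathcal G=O(Lp^9)$. The tuple $\mathbf g^u=(g^u_{k,w})$ belongs to $\mathcal G$, and
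$$\|\mathbf g^u\|\lesssim1,\qquad\|Wu_n-\mathbf g^u*h_n\|\ \text{ is negligible for }n=1,2.\tag{10}$$

**Step 2: time slices as independent channels.** Put $B_j=(p^2-3jp)/\delta$, and let $\Pi_j$ be the projection that keeps the windows with $|k|\le B_j$. Divide $1,\dots,J$ into consecutive batches $\mathcal J_0,\dots,\mathcal J_{2r}$ of size $J_0$. Let $I_i=[t_i-10w_0,t_i+10w_0]$.

For $i\in\mathcal J_j$, define $R_i\mathbf f$ as the component of $(1_{I_i}\Pi_j\mathbf f,0)\in\mathcal H\oplus L^2(E)$ orthogonal to all pairs $(1_{I_i}\Pi_jWv,\eta v)$. Then $R_i$ is linear, and
$$\|R_i\mathbf f\|^2=\min_{v\in L^2(E)}\ \|1_{I_i}\Pi_j(\mathbf f-Wv)\|^2+\eta^2\|v\|^2.\tag{11}$$
On $\mathcal G$ define
$$A_{i,\tau}\mathbf g=R_i\big(\mathbf g(\cdot-\tau)\big),\qquad T_i\mathbf g=\frac1LR_i(\mathbf g*h)=\frac1L\sum_{\tau\in\Theta}a_\tau A_{i,\tau}\mathbf g.$$
The $A_{i,\tau}$ are deterministic and vanish unless $|\tau-t_i|\le12w_0$. Hence different $T_i$ depend on disjoint sets of amplitudes. By (10), every $T_i\mathbf g^u$ is negligible. Taking $v=0$ in (11) and using the disjointness of the $I_i$ gives
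$$\sum_{i\in\mathcal J_j}T_i^*T_i\preceq\Pi_j.\tag{12}$$

**Step 3: three echoes suffice.** We claim that for each $i\in\mathcal J_j$ there is a deterministic set $\mathcal T_i=\{\tau^-,\tau^0,\tau^+\}\subset\Theta$, within $w_0$ of $t_i$, with the following property. For every $\mathbf g\in\mathcal G$, some $g\in L^2[-6\delta,6\delta]$ satisfies
$$\|\Pi_{j+1}(\mathbf g-Wg)\|+\eta\|g\|\lesssim\theta,\qquad\text{where }\theta=\max_{\tau\in\mathcal T_i}\|A_{i,\tau}\mathbf g\|.\tag{13}$$

*Choice of the echoes.* Two of them border gaps. Let $\kappa\le w_0$ be the largest number for which there are delays $\tau^+\in[t_i,t_i+w_0]$ and $\tau^-\in[t_i-w_0,t_i]$ such that $(\tau^+,\tau^++\kappa)$ and $(\tau^--\kappa,\tau^-)$ both miss $\Theta$.

If $\kappa<w_0$, then on one side of $t_i$ consecutive delays are at most $\kappa$ apart until distance $w_0$ is passed. So in all cases $\kappa\ge w_0/L$, and there is a $\kappa$-separated set of at least $w_0/(2\kappa)$ delays within $w_0$ of $t_i$.

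For $w>\kappa/6$, any delay is within $6w$ of at most $18w/\kappa$ members of this set. On average, a member therefore has at most $36Lw/w_0$ delays within $6w$ of it. Divide by $w$ and sum over the $O(\lambda)$ scales. Some member $\tau^0$ then satisfies
$$\#\{\tau\in\Theta:|\tau-\tau^0|\le6w\}=O(\lambda Lw/w_0)\quad\text{for all scales }w>\kappa/6.\tag{14}$$

For $\bullet\in\{-,0,+\}$, translate the minimizer in (11) that belongs to $A_{i,\tau^\bullet}\mathbf g$. This gives $v^\bullet$, supported in $E-\tau^\bullet$, with
$$\eta\|v^\bullet\|\le\theta,\qquad\|g_{k,w}-v^\bullet*\phi_{k,w}\|_{L^2[-9w_0,9w_0]}\le\theta\quad(|k|\le B_j).\tag{15}$$

*A dyadic partition.* Let $\chi_w=1_{[-4w,4w]}*\phi_{2w}*\phi_w$. It equals one for $|t|\le2.5w$ and zero for $|t|\ge5.5w$. We have $\chi_w-\chi_{w/2}=c_w*\phi_w$, where
$$c_w=1_{[-4w,4w]}*\phi_{2w}-1_{[-2w,2w]}*\phi_{w/2}$$
is supported in $1.75w\le|t|\le5w$. Let $c_w^\pm$ be its restrictions to the two half-lines. Then $\psi_w^\pm=c_w^\pm*\phi_w$ is supported in $\pm[1.25w,5.5w]$, and
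$$\chi_{w_0}-\chi_\delta=\sum_{2\delta\le w\le w_0}(\psi_w^++\psi_w^-).$$
We show for every term that
$$|\widehat{v^0\psi_w^\pm}(k)|\lesssim\theta\qquad\text{for all integers }|k|\le B_j-2p/\delta.\tag{16}$$
Both cases below use the identity
$$\big(v\cdot(c*\phi_w)\big)^{\wedge}(k)=\int c(t)\,\mathrm e(-kt)\,(v*\phi_{k,w})(t)\,dt.\tag{17}$$

*Case $w>\kappa/6$.* This scale has windows, and $g_{k,w}$ vanishes for $|t|>1.5w$, hence on the support of $c_w^\pm$. By (15) and (17), the left side of (16) is at most $\theta$ for $k\in S_w$ with $|k|\le B_j$. By (14), $v^0\psi_w^\pm$ is supported on $O(\lambda Lw/w_0)$ intervals of length $\delta$. Lemma 1 at scale $\delta$ gives (16).

*Case $w\le\kappa/6$.* Use (15) at scale $w_0$ and (17) with $c=1_{[-4w_0,4w_0]}*\phi_{2w_0}$. The transform of $(v^0-v^\pm)\chi_{w_0}$ is then at most $2\theta$ on $S_{w_0}\cap[-B_j,B_j]$. This function is supported on $4L$ intervals of length $\delta$, so by Lemma 1 its transform is $\lesssim\theta$ at all integers $|k|\le B_j-p/\delta$.

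The gap next to $\tau^\pm$ makes $v^\pm$ vanish on $\pm(\delta,\kappa-\delta)$, and so $v^\pm\psi_w^\pm=0$. Since $\chi_{w_0}=1$ on the support of $\psi_w^\pm$,
$$v^0\psi_w^\pm=(v^0-v^\pm)\chi_{w_0}\cdot\psi_w^\pm.$$
Both factors are supported in $(-1/2,1/2)$. Convolving their Fourier coefficients and using (4) and (15) gives (16).

Now put $g=v^0\chi_\delta$. Summing (16) and using (4), we find that $\|(v^0\chi_{w_0}-g)*\phi_{k,w}\|\lesssim\theta$ for every window with $|k|\le B_{j+1}$. On $[-2w_0,2w_0]$, the function $(v^0\chi_{w_0})*\phi_{k,w}$ equals $v^0*\phi_{k,w}$, which is within $\theta$ of $g_{k,w}$. Outside that interval, both $g_{k,w}$ and $g*\phi_{k,w}$ vanish. This proves (13).

The functions $Wg$ in (13) lie close to a space of small dimension. If $g''\in L^2[-6\delta,6\delta]$ is orthogonal to the polynomials of degree at most $Cp^2$, Taylor's theorem gives $|\widehat{g''}(x)|\le\eta\|g''\|$ for $|x|\le2p^2/\delta$. Hence $\|Wg''\|\lesssim\eta\|g''\|$. By (13), $\Pi_{j+1}\mathbf g$ is therefore at distance $\lesssim\theta$ from a fixed space of dimension $O(p^2)$. It follows that on $\mathcal G$,
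$$\Pi_{j+1}\preceq Z_j^*Z_j+K^2\sum_{\tau\in\mathcal T_i}A_{i,\tau}^*A_{i,\tau},\tag{18}$$
where $K=P^C$ and $Z_j$ is a contraction of rank $O(p^2)$.

**Step 4: some slice is redundant.** Set $Q_0=\eta^2I$, and for $i\in\mathcal J_j$ define
$$Q^{(i)}=Q_j+\sum_{l\in\mathcal J_j,\ l<i}T_l^*T_l,\qquad Q_{j+1}=K^4\Big(Q_j+\sum_{l\in\mathcal J_j}T_l^*T_l\Big).$$
For $\tau\in\mathcal T_i$, the operator $Q^{(i)}$ does not involve $a_\tau$. Condition on all other amplitudes and apply Lemma 4. If the exponent in $K=P^C$ is large enough, a union bound shows that, with probability at least $1-P^{-2}$,
$$\mathcal I_{Q^{(i)}}(A_{i,\tau}/K)\le\mathcal I_{Q^{(i)}}(T_i)\qquad\text{for all }i\text{ and all }\tau\in\mathcal T_i.\tag{19}$$
This event does not depend on $u$. We intersect it with the event of Lemma 2.

Let $\Lambda_j=\mathcal I_{Q_j}(\Pi_j)$. By telescoping and (12), $\sum_{i\in\mathcal J_j}\mathcal I_{Q^{(i)}}(T_i)\le\Lambda_j$. Hence some $i\in\mathcal J_j$ satisfies
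$$\mathcal I_{Q^{(i)}}(A_{i,\tau}/K)\le\Lambda_j/J_0\qquad(\tau\in\mathcal T_i).\tag{20}$$
Apply $\mathcal I_{Q_{j+1}}$ to (18) for this $i$. Since $Q_{j+1}\succeq\eta^2I$, the term $Z_j$ contributes $O(p^3)$. Since $Q_{j+1}\succeq K^4Q^{(i)}$, each other term contributes at most $\Lambda_j/J_0$. Thus
$$\Lambda_{j+1}\le3\Lambda_j/J_0+O(p^3).$$
Initially $\Lambda_0=O(p\dim\mathcal G)=O(Lp^{10})$. As $(J_0/3)^{2r}\ge Lp^8/9$, we obtain $\Lambda_{2r}=O(p^3)\le J_0$.

For the index $i$ chosen in the last batch, the right side of (20) is therefore at most one. This implies $A_{i,\tau}^*A_{i,\tau}\preceq2K^2Q^{(i)}$ for $\tau\in\mathcal T_i$. In particular,
$$\|A_{i,\tau}\mathbf g^u\|^2\le2K^{8r+2}\Big(\eta^2\|\mathbf g^u\|^2+\sum_{l=1}^J\|T_l\mathbf g^u\|^2\Big),$$
which is negligible.

**Step 5: a single quotient.** By (13), there is $g\in L^2[-6\delta,6\delta]$ for which $\eta\|g\|$ and $\Pi_{2r+1}(\mathbf g^u-Wg)$ are negligible. By (10), $(u_n-g*h_n)*\phi_{k,w_0}$ is then negligible for $n=1,2$ and all $k\in S_{w_0}$ with $|k|\le B_{2r+1}$. So is its transform at $k$, which equals $U_n(k)-\hat g(k)H_n(k)$.

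The function $u_n-g*h_n$ is supported on only $12L$ intervals of length $\delta$. By Lemma 1, $U_n-\hat gH_n$ is negligible at all integers $|k|\le B_{2r+1}-p/\delta$. This range contains $|k|\le p^2/(2\delta)$. The identity
$$D_u=H_1(U_2-\hat gH_2)-H_2(U_1-\hat gH_1)$$
completes the proof. □

For $u$ as in Theorem 1 and $\rho=\delta/32$, the support of $d_u*\phi_\rho$ has diameter less than one. Its Fourier series and (4) show that $\|d_u*\phi_\rho\|_\infty$ is negligible. Lemma 3 therefore applies with $(k,w)=(0,\rho)$:
$$\|u_n*\phi_\rho-g*h_n\|_\infty\ \text{is negligible},\quad\operatorname{supp}g\subset[t_--\rho,t_++\rho],\quad\|g\|_\infty\lesssim1.\tag{21}$$

### 3.4. Recovery of the Filters from Fourier Measurements

We can now answer **Q1**–**Q3**.

**Theorem 2** (Recovery from a Fixed Sampling Set)**.** *There is an absolute constant $C$ with the following property. Let $P\ge\max\{C,L\}$, and let $1\le r\le\log P$ be an integer. There are a set of at most*
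$$L^{1+1/r}\log^CP$$
*integers in $[-P^3,P^3]$ and an algorithm, both depending only on $(L,P,r)$, for which the following holds.*

*Suppose that **A1** and **A2** hold with $L/(\sigma\Delta)\le P$. Then, with probability at least $1-1/P$ over the amplitudes, for every source and noise satisfying **A3** with $\nu\le P^{-Cr}$ and every $\epsilon\in(0,1)$, the algorithm recovers the filters with error*
$$\epsilon+P^{Cr}\nu$$
*from the measurements of the two channels on that set. It uses at most $L^{3+3/r}\log^C(P)\log(2/\epsilon)$ operations.*

*Proof.* We work on the events of Theorem 1 for all scales, and assume $\nu\le\eta$. Normalize the data by
$$z_n(k)=\tilde Y_n(k)\big/\big\|(\tilde Y_1(k),\tilde Y_2(k))\big\|.$$
By **A3** and Lemma 2, $z_n(k)=\zeta_k(H_n(k)+O(\nu))$, where $|\zeta_k|$ and $1/|\zeta_k|$ are $\lesssim1$. For finite unions of intervals $E_1,E_2$, define
$$(Mu)_k=z_1(k)U_2(k)-z_2(k)U_1(k),\qquad k\in\mathcal K,$$
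$$\mathcal U(E_1,E_2)=\{u\in L^2(E_1)\oplus L^2(E_2):\ \|u\|^2+\eta^{-2}\|Mu\|^2\le1\}.$$
A linear functional $\langle u,v\rangle$ is maximized in modulus over this ellipsoid by a multiple of
$$(I+\eta^{-2}M^*M)^{-1}v=v-M^*(\eta^2I+MM^*)^{-1}Mv.\tag{22}$$
The matrix $MM^*$ has order $|\mathcal K|$, and its entries are integrals of exponentials over $E_1$ and $E_2$. Our functions $v$ will be piecewise polynomials, so all required integrals have closed forms.

**Step 1: locating the echoes.** For $\delta=1/4,1/8,\dots$, with $\rho=\delta/32$, we maintain unions of $O(L)$ closed intervals such that
$$\Theta_n+[-2\rho,2\rho]\subset E_n\subset\Theta_n+[-\delta,\delta].\tag{23}$$
Initially $E_n=[-1/8,1/8]$. Under (23), every $u\in\mathcal U(E_1,E_2)$ is $\delta$-admissible and has $|D_u|\lesssim\eta$ on $\mathcal K$. It therefore satisfies (21).

To halve $\delta$, we shorten $g$ by restricting the endpoints of $u_1$. For a trial endpoint $b$, give each $t\in\rho\mathbb Z\cap E_n$ the score
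$$\max\big\{|(u_n*\phi_\rho)(t)|:\ u\in\mathcal U(E_1\cap[-\rho,b],E_2)\big\}.$$
The pair $u_n^*=1_{[-\rho,\rho]}*h_n$ satisfies the cross-relation exactly, so $\|Mu^*\|\lesssim\eta$. If $b\ge\beta_1+\rho$, then $P^{-C}u^*$ is feasible. By item 4 of Lemma 2, every grid point within $\rho/2$ of $\Theta_n$ then has score at least a fixed power $\gamma_1=P^{-C}$. Call a point *marked* if its score is at least $\gamma_1$.

Conversely, if $|b-\beta_1|\le\delta$, then (21) with $t_-=-\rho$ and $t_+=b-\beta_1$ confines the marked points of channel $n$ to
$$\Theta_n+[-2\rho,\ b-\beta_1+\rho].$$
There are none if $b<\beta_1-3\rho$.

Find the least $b^*\in\rho\mathbb Z\cap[\max E_1-\delta,\max E_1]$ for which some point is marked. By the preceding two paragraphs, it exists and lies in $[\beta_1-3\rho,\beta_1+2\rho]$. Now use $b=b^*+4\rho$. Every delay is within $\rho/2$ of a marked point, and every marked point is within $7\rho$ of a delay. The closed $2\rho$-neighborhoods of the marked points satisfy (23) at scale $\delta/2$.

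**Step 2: initial estimates.** At the last scale, $\delta<2P^{-2}$, whereas $\Delta\ge1/P$. Cutting $E_n$ at its gaps longer than $2\delta$ gives one piece $E_{n,\ell}$ per echo. For $u$ satisfying (21) with $t_\pm=\pm\delta$, let $m_{n,\ell}$ and $m_{n,\ell}'$ be the integrals of $u_n(t)$ and $tu_n(t)$ over $\tau_{n,\ell}+[-\delta,\delta]$.

The kernel $\phi_\rho$ has mass one and mean zero. Integrating (21) near each delay therefore gives, up to negligible errors,
$$m_{n,\ell}=a_{n,\ell}\,\mu_0,\qquad m_{n,\ell}'=a_{n,\ell}(\tau_{n,\ell}\,\mu_0+\mu_1),\tag{24}$$
where $\mu_0=\int g$ and $\mu_1=\int tg$.

For $u\in\mathcal U(E_1,E_2)$, these moments are integrals over the known pieces $E_{n,\ell}$. Choose $u$ in this set to maximize $|m_{1,1}|$. Comparison with $u^*$ gives $|m_{1,1}|\ge P^{-C}$. By (24) and item 1 of Lemma 2, the numbers
$$\frac{m_{n,\ell}}{m_{1,1}},\qquad\frac{m_{n,\ell}'}{m_{n,\ell}}-\frac{m_{1,1}'}{m_{1,1}}$$
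form a vector at negligible distance from $x_*$.

**Step 3: conditioning.** For a parameter vector $x=(b_{n,\ell},t_{n,\ell})\in\mathbb C^{4L-2}$, with $b_{1,1}=1$ and $t_{1,1}=0$ fixed, put
$$H_n(k;x)=\sum_\ell b_{n,\ell}\,\mathrm e(-kt_{n,\ell}).$$
Let $\dot H_n$ be its derivative at $x_*$ in a unit direction $\dot x=(\dot b,\dot t)$. We claim that
$$\max_{k\in\mathcal K}|H_1(k)\dot H_2(k)-H_2(k)\dot H_1(k)|\ge\eta.\tag{25}$$
Suppose not. With $b_{n,\ell}=a_{n,\ell}/a_{1,1}$ and $\rho$ from the last scale, set
$$u_n=P^{-C}\sum_\ell\big(\dot b_{n,\ell}\,\phi_\rho-b_{n,\ell}\dot t_{n,\ell}\,\phi_\rho'\big)(\cdot-\tau_{n,\ell}),$$
where $C$ makes $u$ admissible. Since $U_n=P^{-C}\dot H_n\hat\phi_\rho$, Theorem 1 and (24) apply. Here
$$m_{n,\ell}=P^{-C}\dot b_{n,\ell},\qquad m_{n,\ell}'=P^{-C}(\dot b_{n,\ell}\tau_{n,\ell}+b_{n,\ell}\dot t_{n,\ell}).$$
Both vanish for $(n,\ell)=(1,1)$. By (24), $\mu_0$ and $\mu_1$ are negligible, and hence so are all the moments. This makes $\dot x$ negligible, a contradiction.

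**Step 4: arbitrary accuracy.** Keep $C_0$, $\eta$, and $\mathcal K$ as in (25). Run Steps 1 and 2 with a larger constant $C_0'$, its tolerance $\eta'$, and its set $\mathcal K'$. Choose $C_0'$ so that $\eta'\le\eta^6$ and the resulting estimate $x_0$ satisfies $\|x_0-x_*\|\le\eta^3$. The sampling set of the theorem is $\mathcal K\cup\mathcal K'$, and we require $\nu\le\eta'$.

Define the computable residual
$$\Gamma(x)=\big(z_1(k)H_2(k;x)-z_2(k)H_1(k;x)\big)_{k\in\mathcal K}.$$
Then $\|\Gamma(x_*)\|\lesssim\nu$, and the second derivatives of $\Gamma$ are $\lesssim1$ on the ball of radius $\eta^3$ about $x_*$. By (25), $\Gamma'(x_0)$ is injective, and its pseudoinverse has norm $\lesssim1/\eta$. On this ball, the iteration $x_{l+1}=x_l-\Gamma'(x_0)^\dagger\Gamma(x_l)$ satisfies
$$\|x_{l+1}-x_*\|\le P^C\eta^{-1}\big(\eta^3\|x_l-x_*\|+\nu\big)\le\tfrac12\|x_l-x_*\|+\eta^{-2}\nu.$$
It stays in the ball and reaches error $\epsilon+2\eta^{-2}\nu$ after $O(\log(2/\epsilon))$ steps. Both $1/\eta$ and $1/\eta'$ are at most $P^{Cr}$ for the final constant $C$.

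The total failure probability is $O(\lambda P^{-2})\le1/P$. Each of the $O(\lambda)$ scales uses $O(1)$ matrix inversions in (22) and $O(L)$ scores. Together with Step 4, this gives the stated operation count. □

With $r=\lfloor\log P\rfloor$, Theorem 2 uses $L\log^{O(1)}P$ measurements per channel and tolerates relative noise $e^{-O(\log^2P)}$. If $\sigma$ and $\Delta$ are fixed negative powers of $L$, the count is $L\log^{O(1)}L$. This is optimal up to the logarithmic factor, since each frequency supplies one complex ratio and there are at least $4L-2$ real unknowns. With $r$ constant, the noise tolerance and the noise amplification are both polynomial in $P$.

For $N$ channels satisfying the same assumptions, pair the first channel with each of the others. The same sampling set then recovers all the filters with probability at least $1-(N-1)/P$. No receiver needs the quadratic rate that two of them require in [3].

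The hypotheses differ from those of [3] in three ways. First, Theorem 2 excludes a set of amplitudes of small probability, and this set may depend on the delays. Second, the frequency spacing is at least sixteen times finer. Third, the number of measurements depends logarithmically on the separation, and the source must be nonzero at sampled frequencies that may be as high as $P^3\omega_0$. The power of the logarithm is also large and has not been optimized, so the improvement over $2L^2$ is asymptotic.

## 4. CONCLUSION

For arbitrary separated delays in a fixed fraction of the period, and independently perturbed amplitudes, an unknown source costs only a polylogarithmic factor in the number of Fourier measurements. Two channels and one sampling set chosen in advance are enough, and the filters can be computed in polynomial time. The proof obtains from time slices of a single filter the diversity that would otherwise require many receivers. It does not settle whether a fixed set of nearly linear size permits efficient recovery without the perturbation, or with a sample count independent of the separation.

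## References

[1] M. Vetterli, P. Marziliano, and T. Blu, "Sampling signals with finite rate of innovation," *IEEE Trans. Signal Process.*, vol. 50, no. 6, pp. 1417–1428, 2002.

[2] R. Tur, Y. C. Eldar, and Z. Friedman, "Innovation rate sampling of pulse streams with application to ultrasound imaging," *IEEE Trans. Signal Process.*, vol. 59, no. 4, pp. 1827–1842, 2011.

[3] S. Mulleti, K. Lee, and Y. C. Eldar, "Sub-Nyquist multichannel blind deconvolution," in *Proc. IEEE ICASSP*, 2021.

[4] S. Mulleti, K. Lee, and Y. C. Eldar, "Identifiability conditions for compressive multichannel blind deconvolution," *IEEE Trans. Signal Process.*, vol. 68, pp. 4627–4642, 2020.

[5] G. Xu, H. Liu, L. Tong, and T. Kailath, "A least-squares approach to blind channel identification," *IEEE Trans. Signal Process.*, vol. 43, no. 12, pp. 2982–2993, 1995.

[6] H. Peić Tukuljac, A. Deleforge, and R. Gribonval, "MULAN: A blind and off-grid method for multichannel echo retrieval," arXiv:1810.13338, 2018.

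[7] B. Tolooshams, S. Mulleti, D. Ba, and Y. C. Eldar, "Unrolled compressed blind-deconvolution," arXiv:2209.14165, 2022.

[8] M. F. Da Costa and Y. Chi, "Self-calibrated super resolution," in *Proc. Asilomar Conf. Signals, Syst., Comput.*, 2019, pp. 230–234.

[9] Y. Chi, "Guaranteed blind sparse spikes deconvolution via lifting and convex optimization," arXiv:1506.02751, 2015.

[10] K. Lee, Y. Li, M. Junge, and Y. Bresler, "Blind recovery of sparse signals from subsampled convolution," arXiv:1511.06149, 2015.

[11] K. Lee, F. Krahmer, and J. Romberg, "Spectral methods for passive imaging: Non-asymptotic performance and robustness," arXiv:1708.04343, 2017.

[12] Y. Xiong and Y. M. Lu, "Blind estimation and low-rate sampling of sparse MIMO systems with common support," in *Proc. IEEE ICASSP*, 2012, pp. 3893–3896.

[13] Q. Qu, X. Li, and Z. Zhu, "A nonconvex approach for exact and efficient multichannel sparse blind deconvolution," arXiv:1908.10776, 2019.

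[14] W. Wang, B. Guo, Z. Yang, S. Chen, and J. Shi, "Jointly sparse blind deconvolution via Riemannian optimization," arXiv:2608.04465, 2026.

[15] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, no. 3, pp. 385–463, 2004.

[16] E. C. Titchmarsh, "The zeros of certain integral functions," *Proc. London Math. Soc.*, ser. 2, vol. 25, pp. 283–302, 1926.

[17] L. Hörmander, "Generators for some rings of analytic functions," *Bull. Amer. Math. Soc.*, vol. 73, pp. 943–949, 1967.

[18] E. Price and Z. Song, "A robust sparse Fourier transform in the continuous setting," in *Proc. IEEE FOCS*, 2015.

[19] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Proc. NeurIPS*, 2011.

[20] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, vol. 61, no. 8, pp. 1025–1045, 2008.

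[21] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
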